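\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\m}{\mathcal}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\post}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Bayesian estimation at the detection threshold\\ of sparse stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior contraction rates for stochastic block models say little when the average degree is bounded, since the signal is then of the same order as the rate. Inference in this regime undergoes a phase transition. We describe the transition on its natural scale for every fixed block model with equal expected degrees in which detection is possible strictly below the Kesten--Stigum bound. Planted colorings with at least five colors are examples. As edges are added to $n$ nodes, the posterior mean of the edge probabilities passes from uninformative to informative at a random average degree $\tau$, within the time needed for a bounded number of edges to arrive. The fluctuations of $\tau$ are of order exactly $n^{-1/2}$, and this is the width of the critical window for both detection and estimation. When the edge probabilities are positive, and only the degree and the signal strength are unknown, the posterior under a uniform prior contracts at rate $n^{-1/2}$ on graphs observed after $\tau$ and is inconsistent on graphs observed before $\tau$. For positive edge probabilities we also show that $\tau$ is asymptotically normal under a condition suggested by the cavity method. We verify this condition for two-block models with a sufficiently small community and sufficiently weak edges.
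\end{abstract}

\section{Introduction}

The stochastic block model is a standard description of a network whose nodes fall into communities, and it is often fitted by Bayesian methods. For $n$ nodes and $k$ communities, Gao, Lu and Zhou \cite{GLZ} showed that the matrix of edge probabilities can be estimated with mean squared error of order $k^2/n^2+\log k/n$, and no better. Pati and Bhattacharya \cite{PB} obtained this rate, up to a logarithm in the first term, for the posterior under multinomial-Dirichlet and uniform priors. The second term, called the clustering rate, measures the signal that is needed before communities can be seen. Far above this level, when the degree grows faster than $\log n$, the parameters can be estimated as if the labels were known \cite{BCCZ}. Neither result says what the posterior does when the signal is comparable to the clustering rate. This is always the case in a network of bounded average degree.

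In that regime, Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted a threshold below which nothing can be recovered. For two symmetric communities it is the Kesten--Stigum bound, and above this bound the parameters can be estimated from cycle counts \cite{MNS15}. With many communities, or a small one, the threshold can be strictly lower \cite{AS,BMNN,CLM}, and the transition was predicted to be discontinuous. Its location is known for the disassortative planted partition model \cite{CKPZ}. For general block models, Mossel, Sly and Sohn \cite{MSS} showed that detection and weak recovery are equivalent except possibly at a critical point. These results keep the degree at a fixed distance from the threshold. Finite-size effects were examined by approximate methods in \cite{Young}, but we know of no rigorous determination of the critical window at a threshold below the Kesten--Stigum bound. Nor do we know of a rate for estimating the signal strength between the two thresholds, where short cycles carry only bounded information \cite{Gh}.

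In this article, we answer both questions. We consider any block model with equal expected degrees whose detection threshold is below the Kesten--Stigum bound. The location of the threshold need not be known. Each growing graph turns out to have its own threshold $\tau$, which is sharp up to a bounded number of edges (Theorem \ref{thm:jump}). This threshold fluctuates on the scale $n^{-1/2}$ (Theorem \ref{thm:window}), and the Bayes factor built from the prior of \cite{PB} is an optimal detector throughout the window (Corollary \ref{cor:test}). For positive edge probabilities, the posterior of the degree and the signal strength is inconsistent before $\tau$ and contracts at the parametric rate immediately after it (Theorem \ref{thm:post}). Under an additional condition, which we verify for an open set of two-block models with equal expected degrees, the window has a Gaussian profile (Theorem \ref{thm:clt}).

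The main difficulty is that the second moment of the likelihood ratio cannot be used at the threshold. Its contribution from pairs of labelings with small overlap does stay bounded up to the Kesten--Stigum bound, a fact used for contiguity in \cite{CEJKK,MSS}. We turn this fact into a maximal inequality along the graph process. It shows that a likelihood ratio which exceeds a large constant must then grow exponentially, so that concentration of the log-likelihood becomes concentration of $\tau$. The matching lower bound on the window follows the reasoning of \cite{CCFS,Wilson}. Gaussian windows of the same width are known for cores of random hypergraphs \cite{DM} and in channel coding \cite{PPV}.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $|A|$ for the number of edges of a graph $A$, and $H(\pi)$ for the entropy of a probability vector $\pi$. Put $\varphi(x)=x\log x-x+1$ and $x_\pm=\max(\pm x,0)$. The symbols $c,C$ denote positive constants that may change from line to line and do not depend on $n$. All statements are for sufficiently large $n$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.

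\section{Stochastic block models}\label{sec:sbm}

Graphs are undirected and have no loops. Fix $k$, a positive probability vector $\pi$ on $\{1,\ldots,k\}$, and a symmetric nonnegative $k\times k$ matrix $\psi$ with $\sum_b\psi_{ab}\pi_b=1$ for every $a$. The block model with average degree $t$ is
\begin{equation}\label{eq:model}
z_u\stackrel{\rm iid}{\sim}\pi,\qquad A_{uv}\mid z\stackrel{\rm ind}{\sim}\mathrm{Bernoulli}(\theta_{uv})\quad(u<v),\qquad \theta_{uv}=Q_{z_uz_v},\quad Q=t\psi/n .
\end{equation}
The normalization says that all blocks have the same expected degree. Without it, the degrees reveal the presence of blocks at every $t>0$, and there is no detection threshold. Put $K_{ab}=\psi_{ab}-1$, assume $K\neq0$, and write
\[
K_{ab}=\sum_{i=1}^{k-1}\lambda_if_i(a)f_i(b),\qquad \lambda=\max_i|\lambda_i|,
\]
where the $f_i$ are centered and orthonormal in $L^2(\pi)$. The Kesten--Stigum bound is $t=\lambda^{-2}$.

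We couple all degrees by setting $A_{uv}(t)=\ind\{U_{uv}\le t\psi_{z_uz_v}/n\}$, with independent uniform variables $U_{uv}$. Let $\bbP$ be the law of this process, $\bbP^0$ its law when $\psi\equiv1$, and $\m F_t$ the filtration generated by the graphs. The corresponding laws of $A(t)$ are $P_t$ and the Erd\H{o}s--R\'enyi law $P^0_t$. Writing $\rE_z$ and $\rE_{z,z'}$ for averages over independent labelings with law $\pi^{\otimes n}$, define
\[
L^z_t(A)=\prod_{u<v}\psi_{z_uz_v}^{A_{uv}}\Big(\frac{n-t\psi_{z_uz_v}}{n-t}\Big)^{1-A_{uv}},\qquad L_t=\rE_zL_t^z=\frac{dP_t}{dP^0_t},\qquad \ell_t=\log L_t .
\]
The argument is $A(t)$ unless another is shown, and $F(t)=\bbE\ell_t$. Given $z$ and $A(t)$, the arrival times of the edges are uniform on $[0,t]$. Hence $L_t$ is also the density of $\bbP$ with respect to $\bbP^0$ on $\m F_t$.

Our main assumption is that detection is possible below the Kesten--Stigum bound.
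\begin{itemize}
\item[(G)] There is $T_0<\lambda^{-2}$ such that $\norm{P_{T_0}-P^0_{T_0}}_{\rm TV}\to1$.
\end{itemize}
Keeping only the true labeling in the average that defines $L_t$ gives
\begin{equation}\label{eq:first}
\ell_t/n\ge\frac t2\sum_{a,b}\pi_a\pi_b\varphi(\psi_{ab})-H(\pi)-o_P(1).
\end{equation}
So (G) holds whenever $2\lambda^2H(\pi)<\sum_{a,b}\pi_a\pi_b\varphi(\psi_{ab})$, as in \cite{BMNN}. For example, the planted partition model has uniform $\pi$ and $\psi_{ab}=1+\mu(k\ind\{a=b\}-1)$. It satisfies (G) for $k\ge11$ and all small $\mu\ne0$. It also satisfies (G) for $k\ge5$ and $\mu$ equal or close to $-1/(k-1)$, the value that gives a planted coloring.

Let $M_k(A)$ be the marginal likelihood under the prior of \cite{PB}, in which the proportions have a fixed Dirichlet distribution and the $Q_{ab}$, $a\le b$, are independent and uniform on $(0,1)$. If $P$ is the law of a block model with proportions $\pi$ and any matrix $Q$, then
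\begin{equation}\label{eq:marg}
M_k(A)\ge n^{-C}P(A),\qquad M_1(A)\ge n^{-C}P_t^0(A)\qquad\text{for all }A .
\end{equation}
Indeed, the parameters with $\pi'\ge(1-n^{-1})\pi$, $Q'\ge(1-n^{-2})Q$ and $1-Q'\ge(1-n^{-2})(1-Q)$ have prior mass at least $n^{-C}$, and each gives $A$ probability at least $cP(A)$.

The following concentration bound allows $\psi$ to have zero entries.

\begin{lemma}\label{lem:conc}
For $x>0$,
\[
\bbP\{|\ell_t-F(t)|>x\sqrt n\}\le Ce^{-c\sqrt x},\qquad
\bbP\{\,||A(t)|-nt/2|>x\sqrt n\}\le Ce^{-c\min(x^2,x\sqrt n)} .
\]
The constants depend only on upper bounds for $t$ and $\max\psi_{ab}$.
\end{lemma}

\begin{proof}
The inputs $\xi_v=(z_v,(U_{uv})_{u<v})$ are independent. Write $\ell_t-F(t)=\sum_v\Delta_v$, where
\begin{equation}\label{eq:doob}
\Delta_v=\bbE(\ell_t\mid\xi_1,\ldots,\xi_v)-\bbE(\ell_t\mid\xi_1,\ldots,\xi_{v-1}).
\end{equation}
In \eqref{eq:doob} we may subtract from $\ell_t$ any integrable quantity that does not depend on $\xi_v$. Subtract the log-likelihood ratio of the graph induced on the other nodes, and call the difference $D_v$. Then $e^{D_v}$ is the conditional likelihood ratio of the edges at $v$ given the other edges. Thus $\bbE e^{-D_v}\le1$, and by convexity
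\[
\bbE e^{D_v}\le\max_z\prod_{u\ne v}\Big(1+\frac{t}{n-t}K_{z_uz_v}^2\Big)\le C .
\]
Hence $\norm{\Delta_v}_{L^j}\le Cj$ for $j\ge2$. Burkholder's inequality with constant $j-1$ \cite{Bu} gives $\norm{\ell_t-F(t)}_{L^j}\le Cj^2\sqrt n$. Markov's inequality with $j\asymp\sqrt x$ proves the first bound. For the second, apply the bounded differences inequality to $\bbE(|A(t)|\mid z)$, and Bernstein's inequality given $z$.
\end{proof}

\section{The posterior at the detection threshold}

Let $\post{\cdot}_t$ denote the average over one or two independent draws from the posterior of $z$ given $A(t)$ in model \eqref{eq:model}. Define
\[
q_t=\frac1{n^2}\sum_{u,v=1}^n\post{K_{z_uz_v}}_t^2 .
\]
The posterior mean of $\theta$ improves on the constant matrix $t/n$ by exactly $t^2q_t$ in posterior expected squared Frobenius loss. The loss of the constant matrix is of order one. So the communities are visible when $q_t$ is bounded away from zero.

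\begin{theorem}\label{thm:jump}
Fix $0<T<\lambda^{-2}$. There is $\eta>0$ such that
\[
\tau=\sup\{t\le T:q_t\le\eta/2\}
\]
has the following properties. For a random variable $Y\in[0,\infty]$ with $\bbP(Y>y)\le Ce^{-c\min(y,n)}$,
\begin{equation}\label{eq:before}
n\int_0^\tau q_t\,dt\le Y,
\end{equation}
and simultaneously for all $t\le T$,
\begin{equation}\label{eq:linear}
cn(t-\tau)_+-Y\le\ell_t\le Cn(t-\tau)_++Y .
\end{equation}
\end{theorem}

\begin{rem}
By definition, $q_t>\eta/2$ on $(\tau,T]$. By \eqref{eq:before}, the total time before $\tau$ during which $q_t$ exceeds a fixed $\epsilon>0$ is $O_P(1/n)$. Edges arrive at a rate of about $n/2$, so this is the time taken by a bounded number of edges.
\end{rem}

From now on assume (G) and fix $T\in(T_0,\lambda^{-2})$. Let $t_n$ be a median of $\tau$, and put $X_n=\sqrt n(\tau-t_n)$.

\begin{theorem}\label{thm:window}
Under {\rm(G)}, we have $c\le t_n\le T_0$ and $\bbP(|X_n|>x)\le Ce^{-c\sqrt x}$. The distribution function $G$ of any subsequential limit of $X_n$ is real analytic, and
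\[
\min\{G(x),1-G(x)\}\ge\tfrac14e^{-Cx^2}\qquad\text{for all }x\in\mathbb R .
\]
In particular, $\mathrm{Var}(\tau)\asymp1/n$.
\end{theorem}

Detection and estimation are therefore possible on the same graphs, even inside the window.

\begin{corollary}\label{cor:test}
Assume {\rm(G)} and let $t=t(n)$ stay in a compact subset of $(0,T]$.
\begin{enumerate}
\item[(a)] On $\{\tau<t\}$ we have $q_t>\eta/2$, while $q_t\ind\{\tau\ge t\}\to0$ in probability.
\item[(b)] Any tests of $P^0_t$ against $P_t$ with size tending to zero have power at most $\bbP(\tau<t)+o(1)$. The test that rejects when $\log(M_k/M_1)>n^{1/4}$ has size tending to zero and attains this power.
\item[(c)] $P_t$ is contiguous with respect to $P_t^0$ if and only if $\sqrt n(t-t_n)\to-\infty$. The two are asymptotically singular if and only if $\sqrt n(t-t_n)\to+\infty$.
\end{enumerate}
\end{corollary}

Next let the degree and the signal strength be unknown. For $\vartheta=(d,s)$ with $d>0$ and $s\ge0$, let $P_\vartheta$ be the law of the block model with proportions $\pi$ and $Q_{ab}=d(1+sK_{ab})/n$. The matrices of this form with entries in $[0,1]$ fill a planar region. Give this region the uniform prior, and let $\Pi_n(\cdot\mid A)$ be the posterior. In the planted partition model, this is the uniform prior on the within-block and between-block probabilities, with their order known.

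\begin{theorem}\label{thm:post}
Assume {\rm(G)} and that all entries of $\psi$ are positive. Let $t=t(n)$ stay in a compact subset of $(0,\infty)$, and let $\vartheta^0=(t,1)$ be the true parameter. For all sequences $b_n\to\infty$ and $\delta_n\to0$,
\begin{align}
\bbE\big[\Pi_n\{\norm{\vartheta-\vartheta^0}>b_n/\sqrt n\mid A(t)\}\,\ind\{\tau<t\}\big]&\to0,\label{eq:all}\\
\bbE\big[\Pi_n\{|s-1|\le\delta_n\mid A(t)\}\,\ind\{\tau\ge t\}\big]&\to0.\label{eq:nothing}
\end{align}
\end{theorem}

\begin{rem}
The rate $n^{-1/2}$ could not be improved even if the labels were known. By \eqref{eq:all}, it is attained with probability tending to one whenever $\sqrt n(t-t_n)\to\infty$. This includes the range between the detection threshold and the Kesten--Stigum bound. If $t=t_n+O(n^{-1/2})$, both events in the theorem have probability bounded away from zero. The posterior then contracts at the optimal rate on some graphs and is inconsistent on the others.
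\end{rem}

To describe the shape of the window, take a Galton--Watson tree with Poisson$(t)$ offspring. The root label has law $\pi$, and a child of a node labeled $a$ is labeled $b$ with probability $\psi_{ab}\pi_b$. Let $m^r$ be the posterior vector of the root label given the tree and the labels at depth $r$. It is a reverse martingale in $r$. With $\tilde m^r$ an independent copy, put
\[
q^r(t)=\bbE\{(m^r)^\top K\tilde m^r\}^2,\qquad q^*(t)=\lim_{r\to\infty}q^r(t).
\]
The cavity method suggests that $q_t$ jumps to this value, which is the one reached by belief propagation started from the true labels \cite{DKMZ}.
\begin{itemize}
\item[(T)] Along any subsequence on which $t_n\to t_*$, and for every $x\in\mathbb R$, the choice $t=t_n+x/\sqrt n$ gives $\{q_t-q^*(t_*)\}\ind\{\tau<t\}\to0$ in probability.
\end{itemize}

\begin{theorem}\label{thm:clt}
{\rm(a)} Assume {\rm(G)}, {\rm(T)}, and that all entries of $\psi$ are positive. With $\sigma_n^2=n\mathrm{Var}(\tau)$,
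\[
\sqrt n(\tau-t_n)/\sigma_n\Rightarrow N(0,1).
\]
{\rm(b)} Let $k=2$, $\pi=(p,1-p)$ and $K=\lambda ff^\top$, where $f=(a,-1/a)$ and $a=\{(1-p)/p\}^{1/2}$. There is $p_0>0$, and for each $0<p<p_0$ there is $\lambda_0(p)>0$, such that the assumptions of {\rm(a)} hold whenever $0<\lambda<\lambda_0(p)$.
\end{theorem}

For these models, at $t=t_n+x/\sqrt n$, the best power of a test with vanishing size and the probability that the posterior contracts are both $\Phi(x/\sigma_n)+o(1)$, where $\Phi$ is the standard normal distribution function.

\subsection{The likelihood ratio process}

The auxiliary results in this subsection do not use (G). For two labelings define
\[
W_{ij}=\frac1n\sum_uf_i(z_u)f_j(z_u'),\qquad R=\frac1{n^2}\sum_{u,v}K_{z_uz_v}K_{z_u'z_v'}=\sum_{i,j}\lambda_i\lambda_jW_{ij}^2 .
\]
Then $q_t=\post{R}_t$ and $|R|\le\lambda^2\norm{W}^2$.

\begin{lemma}\label{lem:second}
If $T\lambda^2<1$, there is $w_0>0$, depending only on $\pi$ and $T\lambda^2$, such that with $\eta=\lambda^2w_0^2$,
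\[
\rE_{z,z'}\big[e^{TnR_+/2}\ind\{R\le\eta\}\big]\le C .
\]
Also, $\bbE^0L_t^2\le1+Ct\lambda^2$ if $t\lambda^2\le c$ and $t\le n/2$, with constants depending only on $\pi$.
\end{lemma}

\begin{proof}
Under $\rE_{z,z'}$, the vector $W$ is an average of independent bounded centered vectors with identity covariance. Choose $\epsilon>0$ with $1-\epsilon>T\lambda^2$. Apply Bernstein's inequality in each direction of a sufficiently fine net of the unit sphere. This gives $w_0>0$ such that $n\norm{W}^2>x$ has probability at most $Ce^{-(1-\epsilon)x/2}$ for $x\le nw_0^2$. On $\{R\le\eta\}$ we have $R_+\le\lambda^2\min(\norm{W}^2,w_0^2)$, so integrating the tail proves the first claim. For the second,
\[
\bbE^0L_t^2=\rE_{z,z'}\prod_{u<v}\Big(1+\frac t{n-t}K_{z_uz_v}K_{z_u'z_v'}\Big)\le\rE_{z,z'}\exp\{Ct\lambda^2(1+n\norm{W}^2)\},
\]
and $n\norm{W}^2$ has a bounded exponential moment by Hoeffding's inequality.
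\end{proof}

This is the value of $\eta$ used in Theorem \ref{thm:jump}. The next lemma says that, at all times at once, a large likelihood ratio forces two posterior draws to overlap.

\begin{lemma}\label{lem:max}
Let $N_t=L_t\post{\ind\{R\le\eta\}}_t$. Then $\bbP(\sup_{t\le T}N_t>e^y)\le Ce^{-y}+Ce^{-cn}$.
\end{lemma}

\begin{proof}
An edge that is absent at time $t$ arrives by time $T$ with probability $\rho_0=(T-t)/(n-t)$ under $\bbP^0$. Under the labeling $z$, this probability is $\rho_z=(T-t)\psi_{z_uz_v}/(n-t\psi_{z_uz_v})$. The pair therefore multiplies the conditional expectation of $L^zL^{z'}$ by
\[
1+\frac{(\rho_z-\rho_0)(\rho_{z'}-\rho_0)}{\rho_0(1-\rho_0)}=1+\frac{T-t}nK_{z_uz_v}K_{z'_uz'_v}+O(n^{-2}).
\]
Taking the product over absent edges gives, uniformly in $z$, $z'$ and $t\le T$,
\begin{equation}\label{eq:cond}
\bbE^0(L_T^zL_T^{z'}\mid\m F_t)=L_t^zL_t^{z'}\exp\{(T-t)nR/2+O(1+|A(t)|/n)\}.
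\end{equation}
The same holds at stopping times, by the strong Markov property. Put
\[
V=\rE_{z,z'}\big[L_T^zL_T^{z'}e^{TnR_-/2}\ind\{R\le\eta\}\big].
\]
By \eqref{eq:cond} at $t=0$ and Lemma \ref{lem:second}, $\bbE^0V\le C$. By \eqref{eq:cond} again, $\bbE^0(V\mid\m F_t)\ge cL_tN_t$ whenever $|A(t)|\le Tn$.

Let $\sigma=\inf\{t:N_t>e^y\}$ and $\m B=\{\sigma\le T,\ |A(\sigma)|\le Tn\}$. Then
\[
C\ge\bbE^0(V\ind_{\m B})\ge c\,\bbE^0(L_\sigma N_\sigma\ind_{\m B})=c\,\bbE(N_\sigma\ind_{\m B})\ge ce^y\,\bbP(\m B).
\]
Finally, $\bbP(|A(T)|>Tn)\le Ce^{-cn}$ by Lemma \ref{lem:conc}.
\end{proof}

Conversely, overlap makes the likelihood ratio grow.

\begin{lemma}\label{lem:drift}
Let $\Lambda_t=n\int_0^tq_u\,du$. Each of $\sup_{t\le T}(\ell_t-\Lambda_t)$ and $\sup_{t\le T}(c\Lambda_t-\ell_t)$ exceeds $y$ with probability at most $Ce^{-c\min(y,n)}$. On any bounded interval of degrees, $q_t$ is a submartingale and $F'(t)\ge(cn\bbE q_t-C)_+$.
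\end{lemma}

\begin{proof}
Let $\sum'$ denote a sum over the pairs $u<v$ that are not yet edges. Under $\bbP$, such a pair has $\m F_t$-intensity $h_{uv}/(n-t)$, where
\begin{equation}\label{eq:h}
h_{uv}=\Big\langle\frac{(n-t)\psi_{z_uz_v}}{n-t\psi_{z_uz_v}}\Big\rangle_t=1+\post{K_{z_uz_v}}_t+O(1/n).
\end{equation}
Its arrival multiplies $L_t$ by $h_{uv}$. Between arrivals, $d\ell_t/dt=-\sum'(h_{uv}-1)/(n-t)$. So the drift of $L_t^\alpha$ is
\[
\frac{L_t^\alpha}{n-t}{\sum}'\{h_{uv}^{1+\alpha}-h_{uv}-\alpha(h_{uv}-1)\}.
\]
The summand is $(h_{uv}-1)^2$ for $\alpha=1$, and $-(\sqrt{h_{uv}}-1)^2/2$ for $\alpha=-1/2$. Let $\Gamma_t$ be the time integral of $\sum'(h_{uv}-1)^2/(n-t)$. Since the $h_{uv}$ are bounded, $L_te^{-\Gamma_t}$ and $L_t^{-1/2}e^{c\Gamma_t}$ are nonnegative supermartingales. On $\{|A(T)|\le Tn\}$, \eqref{eq:h} gives $\Gamma_t=\Lambda_t/2+O(1)$. Ville's inequality proves the two tail bounds.

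The drift of $\ell_t$ is
\begin{equation}\label{eq:g}
g_t=\frac1{n-t}{\sum}'\varphi(h_{uv})\ge0 .
\end{equation}
Since $F'(t)=\bbE g_t$ and $\varphi(h)\asymp(h-1)^2$ for bounded $h\ge0$, the bound on $F'$ follows. Each $\post{K_{z_uz_v}}_t$ is a martingale, so $q_t$ is a submartingale.
\end{proof}

\section{Proofs of Theorems \ref{thm:jump} and \ref{thm:window}}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
The set defining $\tau$ is nonempty, since $q_0=O(1/n)$. Let $Y_0$ be the maximum of $1$, $\log\sup_{t\le T}N_t$, and the two suprema in Lemma \ref{lem:drift}. It has the required tail.

Let $C_0$ be a bound for $|R|$, and put $w=\post{\ind\{R\le\eta\}}_t$. Then $q_t\ge\eta(1-w)-C_0w$. So $q_t\le\eta/2$ implies $w\ge c$, and hence $L_t\le CN_t$. At every such time,
\[
c\Lambda_t\le\ell_t+Y_0\le2Y_0+C .
\]
By continuity, $\Lambda_\tau\le CY_0$, which is \eqref{eq:before}. For $\tau<t\le T$ we have $\eta n(t-\tau)/2\le\Lambda_t-\Lambda_\tau\le C_0n(t-\tau)$. Together with $c\Lambda_t-Y_0\le\ell_t\le\Lambda_t+Y_0$, this gives \eqref{eq:linear} with $Y=CY_0$.
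\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
By (G), $\ell_{T_0}\to\infty$ in probability, so \eqref{eq:linear} gives $\bbP(\tau<T_0)\to1$. For a small fixed $t_1>0$, Lemma \ref{lem:second} gives $\bbE L_{t_1}=\bbE^0L_{t_1}^2\le C$, so $\bbP(\tau<t_1/2)\to0$. This proves the bounds on $t_n$.

With probability at least $1/2$ we have $\tau\ge t_n$, and then $\ell_{t_n}\le Y$. Lemma \ref{lem:conc} therefore gives $F(t_n)\le C\sqrt n$. On $\{X_n<-x\}$ we have $\ell_{t_n}\ge cx\sqrt n-Y$. A second use of Lemma \ref{lem:conc} bounds the probability of this event by $Ce^{-c\sqrt x}$. The tail of $Y$ is absorbed because only $x\le T\sqrt n$ matters.

For the upper tail, let $t=t_n+x/\sqrt n\le T$. With probability at least $1/2$ we have $\tau\le t_n$, and then $\ell_t\ge cx\sqrt n-Y$. Hence $F(t)\ge(cx-C)\sqrt n$. On $\{X_n>x\}$ we have $\ell_t\le Y$, so Lemma \ref{lem:conc} gives the same bound.

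Now pass to a subsequence on which $t_n\to t_*>0$ and $X_n\Rightarrow G$. Fix $x\in\mathbb R$ and put $t=t_n+x/\sqrt n$. Because $K\pi=0$, we have $n^{-1}\sum_{u<v}\psi_{z_uz_v}=n/2+O_P(1)$. By Taylor expansion, the log-likelihood ratio of the complete data $(z,A)$ at degree $t$ against degree $t_n$ is
\[
xS_n-\frac{x^2}{4t_*}+o_P(1),\qquad S_n=\frac{|A|-nt_n/2}{t_n\sqrt n}\Rightarrow N\Big(0,\frac1{2t_*}\Big),
\]
under degree $t_n$. Thus $P_t$ and $P_{t_n}$ are mutually contiguous. The logarithm of $dP^0_t/dP^0_{t_n}$, a function of $|A|$, has the same expansion. It follows that $\ell_t(A)-\ell_{t_n}(A)=O_P(1)$ under $P_t$.

Let $E_n=\{A:\ell_{t_n}(A)>n^{1/4}\}$. By \eqref{eq:linear}, $P_t(E_n)\to G(x)$ at each continuity point $x$ of $G$. Along a further subsequence, $(\ind_{E_n},S_n)\Rightarrow(I,S)$ under $P_{t_n}$. Le Cam's third lemma then gives
\[
G(x)=\bbE\big[Ie^{xS-x^2/(4t_*)}\big].
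\]
The right side is analytic, so the identity holds for every $x$. Since $t_n$ is a median, $G(0)=1/2$. The Cauchy--Schwarz inequality gives $1/4=(\bbE I)^2\le G(x)e^{x^2/(2t_*)}$. Replacing $I$ by $1-I$ gives the bound on $1-G(x)$. The upper and lower tail bounds together imply $\mathrm{Var}(X_n)\asymp1$.
\end{proof}

Since $X_n$ is tight and all its limit laws are continuous,
\begin{equation}\label{eq:anti}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_t\bbP(|\tau-t|\le\epsilon/\sqrt n)=0 .
\end{equation}
By \eqref{eq:linear} and \eqref{eq:anti}, the event $\{\tau<t\}$ and the observable event
\[
\m I_t=\{\ell_t>n^{1/4}\}
\]
differ by an event of probability $o(1)$, uniformly in $t\le T$. Also, for any set $E$ of graphs and any $y>0$, \eqref{eq:linear} gives
\begin{equation}\label{eq:contig}
\bbP\{A(t)\in E,\ \tau\ge t\}\le\bbP(Y>y)+e^yP_t^0(E).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:test}]
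(a) Put $\epsilon=n^{-3/4}$. By the submartingale property,
\[
\bbE[q_t\ind_{\m I_t^c}]\le\bbE\Big[\ind_{\m I_t^c}\,\epsilon^{-1}\int_t^{t+\epsilon}q_u\,du\Big].
\]
On $\m I_t^c$ we have $\tau\ge t+\epsilon$, except with probability $o(1)$. The bounded average on the right is then at most $Yn^{-1/4}$, by \eqref{eq:before}.

(b) The upper bound is \eqref{eq:contig}. By \eqref{eq:marg} and Markov's inequality, the Bayes factor test has size at most $n^Ce^{-n^{1/4}}$, and $\log(M_k/P_t)=O_P(\log n)$ under $P_t$. Moreover,
\[
-C\log n\le\log(M_1/P^0_t)\le\sup_u\log(P_u^0/P_t^0)\le C\{|A|-(n-1)t/2\}^2/n=O_P(1).
\]
Hence $\log(M_k/M_1)=\ell_t+O_P(\log n)$, and the claim follows from \eqref{eq:linear} and \eqref{eq:anti}.

(c) By (b), contiguity is equivalent to $\bbP(\tau<t)\to0$, and singularity to $\bbP(\tau<t)\to1$. Apply Theorem \ref{thm:window}.
\end{proof}

\section{Proof of Theorem \ref{thm:post}}

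We follow the usual testing approach to posterior contraction \cite{GGV,PB}. The test statistic is the marginal likelihood itself. The prior is proportional to the measure $\nu$ with Lebesgue density $(d,s)\mapsto d$ on the admissible region. Its total mass is $O(n^2)$, and $s$ ranges over an interval $[0,s_+]$ with $1<s_+<\infty$.

\medskip\noindent\emph{Step 1: two comparisons.}
For $u>t_n$ we have $\bbE q_u\ge\eta/4$, by the definition of $\tau$ and the monotonicity of $\bbE q_u$. Lemma \ref{lem:drift} thus gives, on bounded intervals,
\begin{equation}\label{eq:slope}
F(u')-F(u)\ge cn\{u'-\max(u,t_n)\}_+\qquad(u\le u').
\end{equation}
For $d\le d'$, insert each absent edge independently with probability $(d'-d)/(n-d)$. This randomization maps $P_d^0$ to $P_{d'}^0$. It maps $P_{(d,s)}$ to $P_{(d',s')}$, where $s'd'/(n-d')=sd/(n-d)$. Define $t_s$ by $t_s/(n-t_s)=st/(n-t)$, so that $|t_s-t|\asymp|s-1|$. For $s<1$, the pair $(P_{(t,s)},P^0_t)$ is then a randomization of $(P_{t_s},P^0_{t_s})$. For $s>1$, the reverse holds.

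\medskip\noindent\emph{Step 2: tests.}
Fix a large $D$, and put
\[
B=\log(M_k/P_t^0),\qquad b=\max\{\sqrt n/D,\ F(t)-D\sqrt n\},
\]
\[
\m E=\{\,||A|-nt/2|\le D\sqrt n\},\qquad \m A=\m E\cap\{b\le B\le F(t)+D\sqrt n\}.
\]
Under $P_t$ we have $B=\ell_t+O_P(\log n)$. Therefore
\begin{equation}\label{eq:accept}
\lim_{D\to\infty}\limsup_{n\to\infty}\bbP\{\tau<t,\ A(t)\notin\m A\}=0 .
\end{equation}
For $t\le T$, this follows from Lemma \ref{lem:conc}, \eqref{eq:linear} and \eqref{eq:anti}. For $t>T$, it follows from Lemma \ref{lem:conc} and $F(t)\ge cn$. In proving \eqref{eq:all} we may assume $t\ge t_n-D/\sqrt n$, because otherwise $\bbP(\tau<t)\le Ce^{-c\sqrt D}$.

Let $v=\sqrt n|s-1|$. We claim that
\begin{equation}\label{eq:type2}
P_{(t,s)}(\m A)\le C_De^{-c\sqrt v}.
\end{equation}
Suppose first that $s\ge1$. By \eqref{eq:marg}, $B\ge\log(P_{(t,s)}/P_t^0)-C\log n$. By data processing and \eqref{eq:slope}, the mean of this log-likelihood ratio under $P_{(t,s)}$ is at least
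\[
F(t_s)\ge F(t)+(cv-CD)\sqrt n .
\]
Lemma \ref{lem:conc}, which holds uniformly in $s\le s_+$, gives \eqref{eq:type2}.

Suppose next that $s<1$. Markov's inequality gives $P^0_t(\m A)\le e^{-b}$. Put $y=b-\sqrt n/(2D)$. By the randomization in Step 1,
\[
P_{(t,s)}(\m A)\le\bbP(\ell_{t_s}>y)+e^yP_t^0(\m A)\le\bbP(\ell_{t_s}>y)+e^{-\sqrt n/(2D)} .
\]
If $t_n\ge(t+t_s)/2$, then $t_s\le t_n-cv/\sqrt n$. In this case we use
\[
\bbP(\ell_{t_s}>y)\le\bbP(\tau<t_s)+\bbP\{Y>\sqrt n/(2D)\}
\]
and Theorem \ref{thm:window}. Otherwise \eqref{eq:slope} gives $y-F(t_s)\ge(cv-2D)\sqrt n$, and we use Lemma \ref{lem:conc}. Since $v\le\sqrt n$, both cases yield \eqref{eq:type2}.

Now let $d\in[t/2,2t]$ and $u=\sqrt n|d-t|$. Lemma \ref{lem:conc} and the Cauchy--Schwarz inequality for the complete-data likelihood ratio give, respectively,
\begin{equation}\label{eq:degree}
P_{(d,s)}(\m E)\le C_De^{-cu^2},\qquad P_{(d,s)}(\m A)\le e^{Cu^2}P_{(t,s)}(\m A)^{1/2}.
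\end{equation}
A geometric mean of these bounds, with small weight on the second, gives
\[
P_{(d,s)}(\m A)\le C_D\exp(-cu^2-c\sqrt v).
\]
The edge count is stochastically increasing in $d$, so $P_{(d,s)}(\m E)\le C_De^{-cn}$ for $d\notin[t/2,2t]$. Consequently,
\begin{equation}\label{eq:num}
\int_{\norm{\vartheta-\vartheta^0}>b_n/\sqrt n}P_\vartheta(\m A)\,d\nu=o(1/n),\qquad
\int_{|s-1|\le\delta_n}P_\vartheta(\m E)\,d\nu=o(n^{-1/2}).
\end{equation}
The second estimate uses only the edge count, so it needs no assumption on $t-t_n$.

\medskip\noindent\emph{Step 3: denominators.}
Suppose that $\norm{P_\vartheta-P}_{\rm TV}\le C\epsilon$ for all $\vartheta\in\m U$. Then $\int(P_\vartheta/P)\,d\nu\ge\nu(\m U)/2$, except with $P$-probability at most $2C\epsilon$. So for any parameter set $\m V$ and any event $\m B$,
\begin{equation}\label{eq:ratio}
\int_{\m B}\Pi_n(\m V\mid A)\,dP\le2C\epsilon+\frac2{\nu(\m U)}\int_{\m V}P_\vartheta(\m B)\,d\nu .
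\end{equation}

For \eqref{eq:all}, take $P=P_t$, $\m B=\m A$, and $\m U$ the ball of radius $\epsilon/\sqrt n$ around $\vartheta^0$. Since $\psi$ is positive, the complete-data $\chi^2$ divergence on this ball is at most $C\epsilon^2$. Also $\nu(\m U)\asymp\epsilon^2/n$. Use \eqref{eq:accept} and \eqref{eq:num}, and let $n\to\infty$, then $\epsilon\to0$, then $D\to\infty$.

For \eqref{eq:nothing}, by \eqref{eq:contig} it suffices to show that $\Pi_n(|s-1|\le\delta_n\mid A)\to0$ under $P^0_t$. Take $P=P_t^0$, $\m B=\m E$ and $\m U=\{|d-t|\le\epsilon/\sqrt n,\ s\le\epsilon\}$. The last part of Lemma \ref{lem:second}, applied to $sK$, gives the total variation bound. Here $\nu(\m U)\asymp\epsilon^2/\sqrt n$, so \eqref{eq:num} and \eqref{eq:ratio} finish the proof in the same way. \qed

\section{Proof of Theorem \ref{thm:clt}}

Work along a subsequence on which $t_n\to t_*$ and $X_n\Rightarrow G$, and let $t=t_n+x/\sqrt n$. The labeled neighborhoods of finitely many nodes converge to independent copies of the labeled tree of degree $t_*$. Let $m_u^r$ be the tree posterior computed on the ball of radius $r$ around $u$, using the true labels on its boundary. Set it to $\pi$ if the ball is not a tree. Put $\kappa^r_{uv}=(m_u^r)^\top Km_v^r$. Then $n^{-2}\sum_{u,v}(\kappa_{uv}^r)^2\to q^r(t_*)$ in probability.

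Condition on $A(t)$ and on the labels at distance at least $r$ from $\{1,2\}$. The absent edges at each remaining node contribute the factor $e^{-t}+o_P(1)$, whatever its label, because $\sum_b\psi_{ab}\pi_b=1$. The conditional mean of $K_{z_1z_2}$ is therefore $\kappa_{12}^r+o_P(1)$, and so
\begin{equation}\label{eq:proj}
\post{K_{z_1z_2}}_t=\bbE\{\kappa^r_{12}\mid A(t)\}+o_P(1).
\end{equation}
By orthogonality and exchangeability,
\[
\bbE\big[(\kappa_{12}^r-\post{K_{z_1z_2}}_t)^2\ind_{\m I_t}\big]=\bbE\big[\{q^r(t_*)-q_t\}\ind_{\m I_t}\big]+o(1).
\]
Thus (T) implies
\begin{equation}\label{eq:local}
\lim_{r\to\infty}\limsup_{n\to\infty}\bbE\big[(\kappa_{12}^r-\post{K_{z_1z_2}}_t)^2\ind_{\m I_t}\big]=0,
\end{equation}
with the inner limit at most $q^r(t_*)-q^*(t_*)$ for every $x$. Conversely, \eqref{eq:local} for every $x$ implies (T), by averaging over pairs.

\subsection{Proof of part (a)}

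\emph{Step 1: reduction to the log-likelihood.}
Put $\beta=\frac12\lim_r\bbE\varphi\{1+(m^r)^\top K\tilde m^r\}$, computed at degree $t_*$. It is positive, since $q^*(t_*)\ge\eta/2$. By \eqref{eq:h}, \eqref{eq:g} and \eqref{eq:local},
\[
(g_t/n-\beta)\ind\{\tau<t\}\to0
\]
in probability, and boundedly, for each $x$. Also $g_u\le C(nq_u+1)$, so $\int_0^\tau g_u\,du=O_P(1)$. The martingale part of $\ell$ has bounded jumps at rate $O(n)$. Its increment over an interval of length $O(n^{-1/2})$ is therefore $O_P(n^{1/4})$.

Integrate the drift from $t_n-M/\sqrt n$, where $|\ell|\le Y$ on $\{X_n\ge-M\}$, and then let $M\to\infty$. We obtain
\[
\ell_t/\sqrt n=\beta(x-X_n)_++o_P(1).
\]
By a diagonal argument, this identity and \eqref{eq:local} remain true for some $x=x_n\to\infty$ with $x_n/\sqrt n\to0$. Fix this choice of $t$. Then $\bbP(\m I_t)\to1$ and
\begin{equation}\label{eq:reduce}
X_n=x_n-\ell_t/(\beta\sqrt n)+o_P(1).
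\end{equation}

\noindent\emph{Step 2: a central limit theorem for $\ell_t$.}
We use the stabilization method of \cite{PY}. Let $A^{-v}$ be $A=A(t)$ with the edges at $v$ deleted, and put $J_v=\ell_t(A)-\ell_t(A^{-v})$. In \eqref{eq:doob} we may replace $\ell_t$ by $J_v$.

Restore the edges at $v$ in random order. Adding $vu$ to an intermediate graph $A'$ increases $\ell_t$ by $\log h_{vu}(A')$. Replace each such term by $\log\{1+\kappa^r_{vu}(z,A')\}$, sum, and average over the order. Call the result $J_v^r$. It is a function of the labeled ball of radius $r+1$ around $v$. Since $\psi$ is positive, both $|J_v|$ and $|J_v^r|$ are at most $C\deg(v)$.

On $\{\deg(v)=j\}$, the probability that a given step involves a given triple $(z,A',u)$ is at most $C_j\bbP\{z,A(t)=A'\}/n$. Indeed, if $i$ edges remain to be restored, there are at most $n^{i-1}$ choices for them besides $vu$, and each choice has relative probability at most $(C/n)^i$. So \eqref{eq:local} applies at every step. Degrees have bounded moments, and hence
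\begin{equation}\label{eq:stab}
\lim_{r\to\infty}\limsup_{n\to\infty}\bbE(J_v-J_v^r)^2=0 .
\end{equation}

Define $\Delta_v^r$ by \eqref{eq:doob} with $J_v^r$ in place of $\ell_t$. Then $(\Delta_v^r)^2$ is the conditional expectation, given the original inputs, of a product of two differences of values of $J_v^r$. In these values some inputs are replaced by independent copies. Use separate copies for two nodes $v\ne w$. All the graphs that occur are contained in the graph of pairs for which one of a bounded number of uniform variables is below $C/n$. This is an Erd\H{o}s--R\'enyi graph of bounded mean degree.

Mark its nodes and edges with all copies of their inputs. The marked balls of radius $r+1$ around $v$ and $w$ can be coupled to independent ones unless their explorations meet, which has probability $o(1)$. Thus $\mathrm{Cov}\{(\Delta_v^r)^2,(\Delta_w^r)^2\}=o(1)$, uniformly in $v\ne w$. With \eqref{eq:stab}, this shows that
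\[
\frac1n\sum_v(\Delta_v^2-\bbE\Delta_v^2)\to0\quad\text{in probability}.
\]
Along a further subsequence, $n^{-1}\sum_v\Delta_v^2$ therefore converges in probability to a constant. Also $\bbE\max_v\Delta_v^2=o(n)$, since fourth moments are bounded. Under these two conditions, the martingale central limit theorem \cite[Theorem 3.2]{HH} shows that $\{\ell_t-F(t)\}/\sqrt n$ is asymptotically normal.

By \eqref{eq:reduce}, $G$ is normal. By Theorem \ref{thm:window}, it is nondegenerate and centered, and its variance is $\lim\sigma_n^2$. Every subsequence has a further subsequence of this kind, so part (a) follows. \qed

\subsection{Proof of part (b)}

Write $L=\log(1/p)$ and $\gamma=t_*\lambda^2$. We first choose $p$ small and then $\lambda$ small, so terms $O(\lambda)$ may depend on $p$. We have $\sum_{b,b'}\pi_b\pi_{b'}\varphi(\psi_{bb'})=\lambda^2/2+O(\lambda^3)$ and $H(\pi)\sim pL$. So \eqref{eq:first} and \eqref{eq:linear} show that (G) holds and that $\gamma\le4.001pL$. It remains to prove \eqref{eq:local}.

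\medskip\noindent\emph{Step 1: the overlap jumps almost to one.}
Let $z$ be the true labeling and $z'$ a posterior draw. Here $W$ is a scalar and $R=\lambda^2W^2$. Apply Lemma \ref{lem:max} with $T\lambda^2=1/2$. It gives $w_0$, depending only on $p$, such that $\bbP(|W|\le w_0,\ \m I_t)\to0$.

For the other values of $W$ we truncate the likelihood, as in \cite{PWB}. The triple $(z,z',A)$ has density $L^z_tL_t^{z'}/L_t$ with respect to $\pi^{\otimes n}\otimes\pi^{\otimes n}\otimes P_t^0$, and $L_t\ge1$ on $\m I_t$. The pairs $(z,A)$ and $(z',A)$ have the same law. So with probability $1-o(1)$, both labelings have frequencies $\pi+o(1)$, and both $\log L_t^z$ and $\log L_t^{z'}$ are at most $n\{\gamma/4+O(\lambda)\}$. On this event, for $0<\alpha\le1$,
\[
L^z_tL_t^{z'}\le(L^z_tL_t^{z'})^\alpha\exp\big[n\{(1-\alpha)\gamma/2+O(\lambda)\}\big].
\]
Abbreviate the entries attached to a pair of nodes by $\psi,K$ for $z$, and by $\psi',K'$ for $z'$. That pair contributes to $\bbE^0(L^z_tL_t^{z'})^\alpha$ the factor
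\[
1+\frac tn\{(\psi\psi')^\alpha-1-\alpha(K+K')\}+O(n^{-2}).
\]
Expanding to second order in $\lambda$ gives, for $W=w$,
\[
\frac1n\log\bbE^0(L^z_tL_t^{z'})^\alpha=\frac\gamma2\{\alpha^2(1+w^2)-\alpha\}+O(\lambda)+o(1).
\]
Up to $o(1)$, the joint frequencies of $(z,z')$ are $\pi_b\pi_{b'}\{1+wf(b)f(b')\}$, with $-a^{-2}\le w\le1$. Their relative entropy with respect to $\pi\otimes\pi$ is at least $p^2\varphi(1+a^2w)$. Take $\alpha=1/(1+w^2)$. Each of the polynomially many tables of joint frequencies then contributes at most $\exp[n\{\Psi(w)+O(\lambda)+o(1)\}]$, where
\[
\Psi(w)=\frac{\gamma w^2}{2(1+w^2)}-p^2\varphi(1+a^2w).
\]

For $0<|w|\le L^{-2}$, the inequality $\varphi(1+y)\ge y^2/(2+|y|)$ shows that the subtracted term is at least $cw^2pL^2$. So $\Psi(w)<0$ there. For $L^{-2}\le w\le1$, that term is asymptotic to $wpL$ as $p\to0$, uniformly in $w$. Since $2w/(1+w^2)<0.9992$ for $w\le0.96$, we get $\Psi(w)<0$ for all nonzero $w\le0.96$. If $\gamma\le3.9pL$, we get $\Psi(w)<0$ for all nonzero $w\le1$. On $\{|w|\ge w_0\}$ these inequalities hold with a margin depending only on $p$, so they absorb the term $O(\lambda)$.

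The case $\gamma\le3.9pL$ would thus force $\bbP(\m I_t)\to0$, contrary to Theorem \ref{thm:window}. We conclude that
\begin{equation}\label{eq:gap}
3.9pL\le\gamma\le4.001pL,\qquad\bbP(W<0.96,\ \m I_t)\to0 .
\end{equation}

\noindent\emph{Step 2: noisy boundary labels suffice on the tree.}
We use a potential argument in the spirit of \cite{ACGP}. Fix $w\in[0.96,1]$. Pass the labels at depth $r$ independently through the channel that sends $b$ to $b'$ with probability $\pi_{b'}\{1+wf(b)f(b')\}$. Let $\chi_r$ be the posterior mean of $f(z_{\rm root})$ given these noisy labels, and $\chi_r'$ the posterior mean given the exact labels. We claim that
\begin{equation}\label{eq:robust}
e_r:=\bbE(\chi_r'-\chi_r)^2\le2^{-r}.
\end{equation}

The posterior probability of label $1$ is $\omega=p+\{p(1-p)\}^{1/2}\chi_r$. Put $Z_r=\bbE\{\omega^{3/4}(1-\omega)^{1/4}\}$, and define $Z_r'$ in the same way from $\chi_r'$. Given the root label $b$, the observations in the subtrees of the children form a Poisson process. Its intensity relative to the marginal law of one observation is $t_*\{1+\lambda f(b)\chi_r\}$. The formula for the Hellinger transform of two Poisson processes gives
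\[
Z_{r+1}=p^{3/4}(1-p)^{1/4}\exp\{-\bbE\zeta(\chi_r)\},
\]
where
\[
\zeta(y)=t_*\big\{\tfrac34(1+\lambda ay)+\tfrac14(1-\lambda y/a)-(1+\lambda ay)^{3/4}(1-\lambda y/a)^{1/4}\big\}.
\]
The same recursion holds for the primed quantities. We have $\zeta(0)=\zeta'(0)=0$. On $[-1/a,a]$, by \eqref{eq:gap},
\[
\zeta''=\frac{3\gamma\{1+O(\lambda)\}}{16p(1-p)}\in[0.72L,\ 0.78L].
\]
If $\bbE\chi_r^2\ge0.9$, it follows that $Z_{r+1}\le p^{1.07}$. Then
\[
1-\bbE\chi_{r+1}^2\le\frac{Z_{r+1}}{p(1-p)}\le0.1,
\]
because $\omega(1-\omega)\le\omega^{3/4}(1-\omega)^{1/4}$. Since $\bbE\chi_0^2=w^2\ge0.9$, these bounds hold for every $r$.

Now $\chi_r$ is the conditional expectation of $\chi'_r$ given the noisy data. The second derivative of $\omega^{3/4}(1-\omega)^{1/4}$ is at most $-3/16$. Hence
\[
\tfrac3{32}p(1-p)e_{r+1}\le Z_{r+1}-Z'_{r+1}\le Z_{r+1}\{\bbE\zeta(\chi_r')-\bbE\zeta(\chi_r)\}\le0.39Lp^{1.07}e_r .
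\]
For small $p$ this gives $e_{r+1}\le e_r/2$, which proves \eqref{eq:robust}.

\medskip\noindent\emph{Step 3: the graph supplies noisy boundary labels.}
We adapt the holdout argument of \cite{MNS16}. Fix $r$ and $j$. Delete all edges at the nodes within distance $r-1$ of node $1$, and all edges at $j$ further fixed nodes. Draw $z'$ from the posterior for the resulting graph $A^-$. Only $O_P(1)$ edges were deleted, so this posterior has density $e^{O_P(1)}$ with respect to the original one. Thus $z'$ still has frequencies $\pi+o_P(1)$, and the second part of \eqref{eq:gap} still holds.

Condition on the explored labeled neighborhoods. Then $(z,A^-)$ has the law of $(z,A)$ conditioned on finitely many given nodes having given labels, with the inner ones isolated. After a uniform permutation of the nodes, the density of this conditional law is the number of such configurations divided by its expectation. This ratio tends to one in $L^1$, by the law of large numbers. So $W$ is asymptotically independent of the explored neighborhoods.

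The conditional law is also invariant under permutations of the remaining nodes that preserve their true labels. Given the joint frequencies, the values of $z'$ on the boundaries are therefore a sample without replacement within each true block. Asymptotically, they are independent outputs of the channel in Step 2 with parameter $W$.

The parameter $W$ can be estimated. For each of the $j$ extra nodes, sum $f(z'_u)f(z'_v)$ over ordered pairs of distinct neighbors. In the limit, given $W$, these sums are independent, with bounded variance and mean $t_*^2\lambda^2W^2$. On $\{W\ge0.96\}$, their average therefore yields an estimate of $W$ in $[0.96,1]$ that is consistent as $n\to\infty$ and then $j\to\infty$.

The posterior on a finite tree is continuous in $w$. Substitute the estimate, and take $j$ large in terms of $r$. By \eqref{eq:robust}, we obtain a randomized function of $A$ whose mean squared distance from $m_1^r$ on $\m I_t$ is at most $C2^{-r}+o(1)$. The same holds for $m_2^r$, and hence for $\kappa^r_{12}$. The conditional expectation in \eqref{eq:proj} is at least as accurate. This proves \eqref{eq:local}, and so (T). \qed

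\section{Discussion}

For block models with equal expected degrees that satisfy (G), one random time decides whether a graph can be told apart from an Erd\H{o}s--R\'enyi graph with vanishing size and whether its edge probabilities can be estimated nontrivially. For positive $\psi$, it also decides whether the posterior learns the signal strength.

Three limitations remain. First, the window is centered at the median $t_n$, which we have not located. By \eqref{eq:linear} and Lemma \ref{lem:conc}, $t_n$ converges to the point at which $\lim_n F(t)/n$ becomes positive, whenever that limit exists, as in \cite{CKPZ}. We do not know whether the difference is $o(n^{-1/2})$. Second, we have not verified (T) for the planted partition model. For that model the width of the window is proved, while its Gaussian shape is conditional. Third, Theorem \ref{thm:post} treats $\pi$ and the shape $K$ as known. The full prior of \cite{PB} is optimal for detection by Corollary \ref{cor:test}, but contraction of all its parameters just after $\tau$ would require tests in more than two directions.

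\end{document}
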